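\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\def\cX{{\mathcal X}}
\def\cY{{\mathcal Y}}
\def\cS{{\mathcal S}}
\def\cT{{\mathcal T}}
\def\cU{{\mathcal U}}
\def\R{{\mathbb R}}
\def\rL{{\rm L}}
\def\rG{{\rm G}}

\title{A semi-proximal ADMM with a dimension-free $O(1/K^2)$ non-ergodic rate
and applications to sparse optimization problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Accelerated versions of the semi-proximal alternating direction method of
multipliers (sPADMM) have an $O(1/K)$ non-ergodic rate, with a constant governed
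by the Euclidean distance from the starting point to a KKT point. We show that
the same subproblems, under the same assumptions, support faster rates. We
construct one extrapolation scheme whose output after $K$ sPADMM steps has a KKT
residual at most $CD_p/K^{1/p+1/q}$ in the norm dual to $\ell_q$, for all
$p,q\in[1,2]$ at once. Here $D_p$ is the initial $\ell_p$ distance to a KKT point,
which need not be known, and $C$ is an absolute constant. The case $p=q=2$ is the
known rate. The case $p=q=1$ gives a dimension-free $O(1/K^2)$ rate for the
objective error and the largest constraint violation, without strong convexity,
smoothness or error bounds. All the exponents are optimal for deterministic
methods, and no orthogonally equivariant method can improve on $O(1/K)$. The
result extends to multi-block problems. Our bounds count subproblem solves: the
extrapolation uses centroids of log-concave measures and costs much more than a
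momentum step.
\end{abstract}

\section{Introduction}

We study the two-block convex program
\begin{equation}\label{P}
\min_{x\in\cX,\,y\in\cY}\{f(x)+g(y)\mid Ax+By=c\}.
\end{equation}
The spaces $\cX$ and $\cY$ are Euclidean, the functions $f$ and $g$ are closed,
proper and convex, the linear maps $A$ and $B$ take values in $\R^m$, and
$c\in\R^m$. For $\lambda>0$, put
\[
\mathcal L_\lambda(x,y,z):=f(x)+g(y)-\langle z,Ax+By-c\rangle
+\frac{\lambda}{2}\|Ax+By-c\|^2 .
\]
The alternating direction method of multipliers (ADMM) \cite{GM75,GM76} reduces
\eqref{P} to minimizations of $\mathcal L_\lambda$ in one block at a time. The
semi-proximal ADMM (sPADMM) of \cite[Appendix B]{FPST} adds positive semidefinite
proximal terms $\cS$ and $\cT$, which make these subproblems well posed and often
easy.

The non-ergodic rate of the classical ADMM is $O(1/\sqrt K)$ \cite{DY}. Li and Lin
\cite{LL} improved it to $O(1/K)$ by Nesterov extrapolation with a growing
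penalty; see also \cite{ST}. Liu, Chen and Bai \cite{LCB} extended this to
semi-proximal terms. Let $(x^*,y^*,z^*)$ be a Karush--Kuhn--Tucker (KKT) point, let
$F^*$ be the optimal value, and put
\[
D_2^2:=\|x^0-x^*\|_{\cS}^2+\|y^0-y^*\|_{\cT}^2+\lambda\|B(y^0-y^*)\|^2
+\lambda^{-1}\|z^0-z^*\|^2 .
\]
The main theorem of \cite{LCB} states that their method, called AsPADMM, satisfies
\begin{equation}\label{old}
\|Ax^K+By^K-c\|=O\Big(\frac{D_2}{\sqrt\lambda K}\Big),\qquad
|f(x^K)+g(y^K)-F^*|=O\Big(\frac{D_2^2}{K}+\frac{D_2\|z^*\|}{\sqrt\lambda K}\Big).
\end{equation}

A second line of work accelerates ADMM as a fixed-point iteration \cite{Kim}. Sun,
Yuan, Zhang and Zhao \cite{SYZZ} obtained in this way a non-asymptotic $O(1/K)$
rate and an asymptotic $o(1/K)$ rate, for both the KKT residual and the objective
error, with semi-proximal terms. A majorized version is treated in \cite{ZLZ}. In
Euclidean norms the order $1/K$ is optimal \cite{LL,PR}, and for linearized ADMM on
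linear programs the Halpern scheme is exactly minimax optimal among linear-span
methods \cite{CSYZZ}. The $O(1/K^2)$ rates in \cite{Xu,ST,LZ} for ADMM-type methods
assume a strongly convex block. Cutting-plane methods converge linearly without
that assumption \cite{HKS,NOR}, but their usual bounds become useful only when $K$
exceeds the dimension.

Non-ergodic rates are of particular interest in sparse optimization, since the
subproblems produce sparse points and averaging destroys them. However,
\eqref{old} is the same for a sparse solution as for a dense solution of equal
length. This leads to the following question: can the sPADMM subproblems yield a
dimension-free rate better than $1/K$ when the solution is sparse or compressible,
with no further assumption on $f$ and $g$?

We answer this question affirmatively and determine the optimal exponents. Let
$D_p$ be the $\ell_p$ counterpart of $D_2$, defined in \eqref{Dp}. Theorem
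\ref{main} gives a single algorithm that satisfies \eqref{old} and also
\begin{equation}\label{new}
\|Ax^K+By^K-c\|_\infty=O\Big(\frac{D_1}{\sqrt\lambda K^2}\Big),\qquad
|f(x^K)+g(y^K)-F^*|=O\Big(\frac{D_1^2}{K^2}+\frac{D_1\|z^*\|_1}{\sqrt\lambda K^2}\Big),
\end{equation}
with absolute constants. Its KKT residual is $O(D_1/K^{3/2})$ in the Euclidean norm
and $O(D_1/K^2)$ in the maximum norm. The point $(x^K,y^K)$ is returned by the
subproblems themselves, with a fixed penalty parameter. Theorem \ref{lower} shows
that these exponents are optimal. It also shows that \eqref{new} is false for
AsPADMM and for the Halpern-type methods, so a new algorithm is needed.

The idea is as follows. Each sPADMM step produces a half-space that contains the
solution, at a depth comparable to the residual. Euclidean updates allow $K$
consecutive cuts of depth about $D_2/\sqrt K$. We cut instead at the centroid of a
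measure with a Laplace component, and show that some cut then has depth
$O(D_1/K)$. This gives a weighted average of the steps whose error is the square of
that depth. A recursion with geometrically decreasing cost converts the average
into a single step of the same quality.

Several ingredients are borrowed. Cutting at centroids is due to Levin
\cite{Levin} and Newman \cite{Newman}, and centroids of log-concave posteriors were
used in learning in \cite{GNT}. Our weights are accuracy certificates in the sense
of \cite{NOR}. The correction of a cut after a projection is from \cite{Cut}, and
the averaging identity is the transportation formula of \cite{BSS}. The recursion
is in the spirit of recursive regularization \cite{AZ}. The question of whether a
mismatch of norms permits faster rates was posed for smooth minimization by
Guzm\'an \cite{Guz}, and gains of a related kind for matrix games appear in
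\cite{KOS}. We claim no priority for Lemma \ref{cut} as a statement about
separation oracles alone. Our contribution is the resulting non-ergodic rate for
\eqref{P}.

Section \ref{sec2} fixes the notation and proves a measure estimate. Section
\ref{sec3} describes the sPADMM step and the lower bounds. Section \ref{sec4}
contains the algorithm and the main theorem. Sections \ref{sec5} and \ref{sec6}
treat multi-block and sparse problems, and Section \ref{sec7} concludes.

\section{Preliminaries}\label{sec2}

We write $\|\cdot\|$ for the Euclidean norm, $\|x\|_{\cS}^2:=\langle x,\cS x\rangle$,
and $q^*$ for the exponent conjugate to $q$. For $w=(x,y)$ let $F(w):=f(x)+g(y)$.
Let $\Sigma_f$ and $\Sigma_g$ be self-adjoint positive semidefinite operators,
possibly zero, such that $f-\frac12\|\cdot\|^2_{\Sigma_f}$ and
$g-\frac12\|\cdot\|^2_{\Sigma_g}$ are convex. We use the hypotheses of \cite{LCB}.

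\begin{assumption}\label{ass}
There is $u^*=(x^*,y^*,z^*)$ with
\begin{equation}\label{kkt}
Ax^*+By^*=c,\qquad A^*z^*\in\partial f(x^*),\qquad B^*z^*\in\partial g(y^*).
\end{equation}
The self-adjoint operators $\cS,\cT\succeq0$ satisfy
$\Sigma_f+\cS+\lambda A^*A\succ0$ and $\Sigma_g+\cT+\lambda B^*B\succ0$.
\end{assumption}

Fix any linear map $L$ from $\cX\times\cY$ to a coordinate space $\R^{n-m}$ such that
\[
\|L(x,y)\|^2=\|x\|_{\cS}^2+\|y\|_{\cT}^2+\lambda\|By\|^2 .
\]
For example, one can take $L(x,y)=\sqrt\lambda By$ if $\cS=0$ and $\cT=0$, and
$L(x,y)=\sqrt\sigma\,y$ if $\cS=0$ and $\cT=\sigma I-\lambda B^*B$. Given a starting
point $u^0=(x^0,y^0,z^0)$, define
\begin{equation}\label{Dp}
E(x,y,z):=\big(L(x,y),\,z/\sqrt\lambda\big)\in\R^n,\qquad
\xi^*:=E(u^*-u^0),\qquad D_p:=\|\xi^*\|_p .
\end{equation}
For $p=2$ this is the constant in \eqref{old}.

For $N\ge1$ we use the following norm on $\R^n$ and its dual:
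\[
[\xi]_N:=\min_{\xi=\xi^\rL+\xi^\rG}
\max\Big\{\frac{\|\xi^\rL\|_1}{N},\frac{\|\xi^\rG\|}{\sqrt N}\Big\},
\qquad
[a]_N^*:=N\|a\|_\infty+\sqrt N\|a\| .
\]
They are dual because the unit ball of $[\cdot]_N$ is the sum of an $\ell_1$ ball and
an $\ell_2$ ball. Directly from the definitions, for $N\le N'$,
\begin{equation}\label{scale}
[\xi]_{N'}\le[\xi]_N\le\frac{N'}{N}[\xi]_{N'},\qquad
[a]_{N'}^*\le\frac{N'}{N}[a]_N^* .
\end{equation}
For $p\in[1,2]$, the inequality $\|a\|_{p^*}\le\|a\|_\infty^{1-2/p^*}\|a\|^{2/p^*}$
gives the first of the bounds
\begin{equation}\label{interp}
\|a\|_{p^*}\le N^{-1/p}[a]_N^*,\qquad [\xi]_N\le N^{-1/p}\|\xi\|_p ,
\end{equation}
and the second follows by duality.

We need two classical facts.

\begin{lemma}\label{classical}
{\rm(i) (Gr\"unbaum's inequality \cite[Lemma 5.12]{LV})} For a probability measure
with a log-concave density, every closed half-space containing the centroid has
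measure at least $1/e$.

{\rm(ii) (\v Sid\'ak's inequality \cite{Sidak})} If $(Y_1,\dots,Y_N)$ is a centered
Gaussian vector and $b_1,\dots,b_N>0$, then
$\mathbb P(|Y_k|\le b_k\text{ for all }k)\ge\prod_k\mathbb P(|Y_k|\le b_k)$.
\end{lemma}

For $\rho>0$, let $\mu_\rho$ be the probability measure on $\R^n\times\R^n$ whose
density at $\omega=(\omega^\rL,\omega^\rG)$ is proportional to
\[
\exp\Big(-\frac{\|\omega^\rL\|_1}{4\rho}-\frac{\|\omega^\rG\|^2}{32\rho^2}\Big).
\]
It is log-concave, being the product of a Laplace measure and a Gaussian measure.
The next estimate does not depend on $n$.

\begin{lemma}\label{ball}
For $k=1,\dots,N$ let
$\ell_k(\omega):=\langle\tilde h^k,\omega^\rL\rangle+\langle h^k,\omega^\rG\rangle$,
where $h^k\ne0$ and $\|\tilde h^k\|\le\|h^k\|$, and let
\[
W:=\{\omega:\ |\ell_k(\omega)|\le20\rho\|h^k\|,\ k=1,\dots,N\}.
\]
If $\|\zeta^\rL\|_1\le N\rho$ and $\|\zeta^\rG\|\le\sqrt N\rho$, then
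$\mu_\rho\big((\zeta^\rL,\zeta^\rG)+W\big)>(2/3)^N$.
\end{lemma}

\begin{proof}
Let $Y$ be standard normal and $b>0$. The square $[-b,b]^2$ contains the disc of
radius $b$, so
\begin{equation}\label{gauss}
\mathbb P(|Y|\le b)^2\ge1-e^{-b^2/2}\ge(1+2/b^2)^{-1}\ge e^{-2/b^2}.
\end{equation}
Under $\mu_\rho$ we may write $\omega_i^\rL=4\rho\sqrt{2\tau_i}\,Y_i$, where the
$\tau_i$ are exponential with mean one, the $Y_i$ are standard normal, and all these
variables and $\omega^\rG$ are independent. Indeed, $\sqrt{2\tau_i}\,Y_i$ has the
characteristic function $1/(1+t^2)$ of the Laplace law. Given $\tau$, the vector
$(\ell_k(\omega))_k$ is centered Gaussian, with variances
\[
\sigma_k^2=16\rho^2\Big(2\sum_i\tau_i(\tilde h_i^k)^2+\|h^k\|^2\Big),\qquad
\mathbb E\,\sigma_k^2\le48\rho^2\|h^k\|^2 .
\]
Lemma \ref{classical}(ii), \eqref{gauss} and Jensen's inequality give
\[
\mu_\rho(W)\ge\mathbb E\exp\Big(-\sum_{k=1}^N\frac{\sigma_k^2}{400\rho^2\|h^k\|^2}\Big)
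\ge e^{-3N/25}.
\]
Comparing the densities at $\omega+(\zeta^\rL,\zeta^\rG)$ and at $\omega$, we obtain
\[
\mu_\rho\big((\zeta^\rL,\zeta^\rG)+W\big)\ge
e^{-N/4-N/32}\int_W e^{-\langle\zeta^\rG,\omega^\rG\rangle/(16\rho^2)}\,d\mu_\rho(\omega).
\]
Both $W$ and $\mu_\rho$ are symmetric about the origin. The integrand can therefore
be replaced by a hyperbolic cosine, and the integral is at least $\mu_\rho(W)$.
Finally, $\frac{3}{25}+\frac14+\frac1{32}=0.40125<\log(3/2)$.
\end{proof}

\section{Limits on the convergence rate of semi-proximal ADMM}\label{sec3}

By an \emph{sPADMM step} at $u=(\bar x,\bar y,\bar z)$ we mean the computation of
\begin{equation}\label{step}
\begin{aligned}
x&:=\arg\min_{x'}\ \mathcal L_\lambda(x',\bar y,\bar z)+\tfrac12\|x'-\bar x\|_{\cS}^2,\\
y&:=\arg\min_{y'}\ \mathcal L_\lambda(x,y',\bar z)+\tfrac12\|y'-\bar y\|_{\cT}^2 .
\end{aligned}
\end{equation}
Both objectives are strongly convex by Assumption \ref{ass}. With the step we record
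\begin{equation}\label{record}
z:=\bar z-\lambda(Ax+B\bar y-c),\quad s:=L(\bar x-x,\bar y-y),\quad
r:=Ax+By-c,\quad a(u):=(s,\sqrt\lambda\,r).
\end{equation}
Note that $a(u)$ lies in the range of $E$. With $E^\dagger$ the Moore--Penrose
inverse, define
\[
G(\xi):=a(u^0+E^\dagger\xi),\qquad \xi\in\R^n .
\]
One evaluation of $G$ is one sPADMM step. The following properties are a form of
standard ADMM estimates; compare \cite{HY,SYZZ}.

\begin{proposition}\label{basic}
Under Assumption \ref{ass}, every step satisfies
\begin{equation}\label{res}
(A^*z,B^*z)+L^*s\in\partial F(x,y),\qquad Ax+By-c=r .
\end{equation}
Moreover, $G(\xi^*)=0$ and
\begin{equation}\label{coco}
\langle G(\xi)-G(\xi'),\xi-\xi'\rangle\ge\tfrac12\|G(\xi)-G(\xi')\|^2
\qquad\text{for all }\xi,\xi'\in\R^n .
\end{equation}
The step that evaluates $G(\xi)$ satisfies
\begin{equation}\label{gap}
0\le F(x,y)-F^*-\langle z^*,r\rangle\le\langle G(\xi),\xi-\xi^*\rangle .
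\end{equation}
\end{proposition}

\begin{proof}
The optimality conditions of \eqref{step} are
\[
A^*z+\cS(\bar x-x)\in\partial f(x),\qquad
B^*z+(\cT+\lambda B^*B)(\bar y-y)\in\partial g(y).
\]
Since $L^*L={\rm Diag}(\cS,\cT+\lambda B^*B)$, they give \eqref{res}.

Let $w=(x,y)$ and $\bar w=(\bar x,\bar y)$, and let $\gamma$ be the subgradient in
\eqref{res}. Denote by $\Delta$ the difference between corresponding quantities of
two steps. Using $z=\bar z-\lambda r-\lambda B(\bar y-y)$ and $Lw=L\bar w-s$, we get
\begin{equation}\label{mono}
\begin{aligned}
0\le\langle\Delta\gamma,\Delta w\rangle
&=\langle\Delta z,\Delta r\rangle+\langle\Delta s,L\Delta w\rangle\\
&=\langle\Delta a,E\Delta u\rangle-\|\Delta a\|^2
-\lambda\langle B\Delta(\bar y-y),\Delta r\rangle\\
&\le\langle\Delta a,E\Delta u\rangle-\tfrac12\|\Delta a\|^2 ,
\end{aligned}
\end{equation}
where the last line uses $\sqrt\lambda\|B\Delta(\bar y-y)\|\le\|\Delta s\|$. The map
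$EE^\dagger$ is the orthogonal projector onto the range of $E$, which contains
$\Delta a$. Hence \eqref{mono} implies \eqref{coco}.

By \eqref{kkt}, the step at $u^*$ returns $w^*=(x^*,y^*)$, with $a(u^*)=0$ and
$\gamma^*=(A^*z^*,B^*z^*)$. Applying \eqref{mono} to $u^0+E^\dagger\xi$ and $u^*$ gives
\[
0\le\langle\gamma-\gamma^*,w-w^*\rangle\le
\langle G(\xi),\xi-\xi^*\rangle-\tfrac12\|G(\xi)\|^2 .
\]
In particular $G(\xi^*)=0$. Finally,
$\langle z^*,r\rangle=\langle\gamma^*,w-w^*\rangle\le F(w)-F^*\le\langle\gamma,w-w^*\rangle$,
and \eqref{gap} follows.
\end{proof}

By \eqref{res}, the vector $(s,\sqrt\lambda\,r)$ is a scaled residual of
\eqref{kkt} at $(x,y,z)$. We call it the \emph{KKT residual}.

To see which rates are possible, consider the special case
\begin{equation}\label{split}
\min_{x,y\in\R^m}\{f(x)+g(y)\mid x-y=0\},\qquad \cS=\cT=0,\qquad u^0=0 .
\end{equation}
Here a step consists of two proximal evaluations. A \emph{$K$-step method} is any
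deterministic procedure that makes $2K$ adaptive calls to the proximal mappings of
$f$ and $g$, at arbitrary points and with arbitrary step sizes, and then outputs a
pair $(x,y)$. It is \emph{orthogonally equivariant} if, for every orthogonal $U$,
replacing $(f,g)$ by $(f\circ U^*,g\circ U^*)$ replaces the output by $(Ux,Uy)$.
AsPADMM and the methods of \cite{LL,Kim,SYZZ} have this property on \eqref{split},
and it is preserved by restart and penalty rules based on Euclidean norms. The next
theorem is proved in Appendix \ref{app}.

\begin{theorem}\label{lower}
Let $K\ge1$ and $m=4K+2$, and fix a $K$-step method.

{\rm(i)} There is an instance of \eqref{split} with a KKT point $(y^*,y^*,0)$,
$y^*\ne0$, on which either $F(x,y)=+\infty$ or
\[
\|x-y\|_{q^*}\ge\frac{\|y^*\|_p}{(4K+2)^{1/p+1/q}}\qquad\text{for all }p,q\in[1,2].
\]

{\rm(ii)} If the method is orthogonally equivariant, there is an instance with a KKT
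point $(y^*,y^*,0)$, where $y^*$ has exactly one nonzero entry, on which either
$F(x,y)=+\infty$ or $\|x-y\|_\infty\ge\|y^*\|_1/(4K)$.
\end{theorem}

\section{A centroid-accelerated semi-proximal ADMM}\label{sec4}

We now attain the rates of Theorem \ref{lower}(i) for the general problem \eqref{P}.
The building block is Algorithm \ref{alg1}, which evaluates a map
$\Gamma:\R^n\to\R^n$ at $N$ points. We write $\Pi_{\cU}$ for the Euclidean projection
onto $\cU$, and $h_I$ for the vector obtained from $h$ by setting the entries outside
$I$ to zero.

\begin{algorithm}[ht]
\caption{${\rm Cut}(\Gamma,N,\rho)$}\label{alg1}
Set $\cU:=\{\xi:[\xi]_N\le\rho\}$, $\Omega_0:=\R^n\times\R^n$ and $I_0:=\varnothing$.\\
\For{$k=1,\dots,N$}{
1. Let $\pi^k=(\pi^{k,\rL},\pi^{k,\rG})$ be the centroid of $\mu_\rho$ restricted to
$\Omega_{k-1}$.\\
2. Set $v^k:=\pi^{k,\rL}+\pi^{k,\rG}$, \ $\xi^k:=\Pi_{\cU}(v^k)$, \
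$\nu^k:=v^k-\xi^k$, \ $a^k:=\Gamma(\xi^k)$.\\
3. Set $h^k:=a^k$ if $\langle a^k,\nu^k\rangle\ge0$, and
$h^k:=a^k-\langle a^k,\nu^k\rangle\nu^k/\|\nu^k\|^2$ otherwise.\\
4. Set $I_k:=I_{k-1}\cup\{i:|h_i^k|>\|h^k\|/N\}$ and
$\ell_k(\omega):=\langle h^k_{I_k},\omega^\rL\rangle+\langle h^k,\omega^\rG\rangle$.\\
5. Set $\Omega_k:=\{\omega\in\Omega_{k-1}:\ell_k(\omega)\le\ell_k(\pi^k)\}$.
}
Choose $t$ in the unit simplex of $\R^N$ to minimize
$\phi(t):=\sum_kt_k\big(\langle a^k,\xi^k\rangle-21\rho\|a^k\|\big)
+\rho\big[\sum_kt_ka^k\big]_N^*$.\\
\KwOut{$(\bar\xi,\bar a):=\sum_kt_k(\xi^k,a^k)$.}
\end{algorithm}

By Lemma \ref{classical}(i), every $\Omega_k$ has positive measure, so the centroids
exist. Algorithm \ref{alg2} applies Algorithm \ref{alg1} to shifted copies of $G$.
Throughout, $C_0:=2.5\cdot10^5$.

\begin{algorithm}[ht]
\caption{Centroid-accelerated sPADMM for problem \eqref{P}}\label{alg2}
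\KwIn{$u^0$, $\lambda$, $\cS$, $\cT$ and $L$.}
Set $\eta:=0$ and $\rho:=\|G(0)\|$. Stop if $\rho=0$.\\
\For{$N=2,4,8,\dots$}{
1. Set $(\hat\xi,\hat a):=(0,0)$.\\
2. For $j=0,1,\dots,\log_2N$, set
$(\hat\xi,\hat a):=(\hat\xi,\hat a)
+{\rm Cut}\big(G(\hat\xi+\cdot)-\hat a,\ 2^{-j}N,\ 4^{-j}\rho\big)$.\\
3. If $[G(\hat\xi)]_N^*\le C_0\rho$, set $\eta:=\hat\xi$ and $\rho:=\rho/2$.
Otherwise set $\rho:=2\rho$.
}
\KwOut{at any time, the result of the sPADMM step that evaluated $G(\eta)$.}
\end{algorithm}

Let $x^K,y^K,z^K,s^K,r^K$ be the quantities \eqref{step}--\eqref{record} of the output
held after $K$ sPADMM steps in total. All steps are counted, including those inside
Algorithm \ref{alg1}.

\begin{theorem}\label{main}
There is an absolute constant $C$ with the following property. Let Assumption
\ref{ass} hold, let $u^*$ be any KKT point, and put $R_K:=[\xi^*]_K$. Then for every
$K\ge1$ the output of Algorithm \ref{alg2} satisfies
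\begin{equation}\label{master}
\big[(s^K,\sqrt\lambda\,r^K)\big]_K^*\le CR_K,\qquad
0\le F(x^K,y^K)-F^*-\langle z^*,r^K\rangle\le CR_K^2 .
\end{equation}
Consequently, for all $p,q\in[1,2]$,
\begin{subequations}
\begin{align}
\big\|\big(s^K,\sqrt\lambda\,(Ax^K+By^K-c)\big)\big\|_{q^*}
&\le\frac{CD_p}{K^{1/p+1/q}},\label{mainres}\\
|f(x^K)+g(y^K)-F^*|
&\le\frac{CD_p^2}{K^{2/p}}+\frac{CD_p\|z^*\|_q}{\sqrt\lambda\,K^{1/p+1/q}} .\label{mainobj}
\end{align}
\end{subequations}
\end{theorem}

The proof uses three lemmas. The first holds for an arbitrary map $\Gamma$.

\begin{lemma}\label{cut}
In Algorithm \ref{alg1}, put $d:=21\rho$ and $\alpha:=\sum_kt_k\|a^k\|$. Then
$[\bar\xi]_N\le\rho$ and
\begin{equation}\label{cert}
\sum_{k=1}^Nt_k\langle a^k,\xi^k\rangle+\rho[\bar a]_N^*\le d\alpha .
\end{equation}
\end{lemma}

\begin{proof}
All $\xi^k$ lie in $\cU$, hence so does $\bar\xi$. We claim that
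\begin{equation}\label{depth}
\min_{1\le k\le N}\big\{\langle a^k,\xi^k-\zeta\rangle-d\|a^k\|\big\}\le0
\qquad\text{for every }\zeta\in\cU .
\end{equation}
First observe that
\begin{equation}\label{surrogate}
\|h^k\|\le\|a^k\|,\qquad
\langle h^k,v^k-\zeta\rangle\ge\langle a^k,\xi^k-\zeta\rangle\quad(\zeta\in\cU).
\end{equation}
This is immediate if $\langle a^k,\nu^k\rangle\ge0$. Otherwise $h^k$ is the orthogonal
projection of $a^k$ onto $(\nu^k)^\perp$, and $h^k=a^k+\theta\nu^k$ with $\theta>0$. Then
\[
\langle h^k,v^k-\zeta\rangle=\langle h^k,\xi^k-\zeta\rangle
=\langle a^k,\xi^k-\zeta\rangle+\theta\langle\nu^k,\xi^k-\zeta\rangle ,
\]
and the last term is nonnegative because $\xi^k=\Pi_{\cU}(v^k)$.

Suppose that \eqref{depth} fails at some $\zeta\in\cU$. By \eqref{surrogate},
\begin{equation}\label{deep}
\langle h^k,v^k-\zeta\rangle>21\rho\|h^k\|\qquad(k=1,\dots,N).
\end{equation}
In particular $h^k\ne0$, so each $\Omega_k$ is cut from $\Omega_{k-1}$ by a hyperplane
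through the centroid. Lemma \ref{classical}(i) gives
\begin{equation}\label{small}
\mu_\rho(\Omega_N)\le(1-1/e)^N\le(2/3)^N .
\end{equation}
If $i\notin I_{k-1}$, the set $\Omega_{k-1}$ does not constrain $\omega_i^\rL$, and the
density is even in this variable. Hence $\pi^{k,\rL}$ is supported in $I_{k-1}$, and
$\ell_k(\pi^k)=\langle h^k,v^k\rangle$. Write $\zeta=\zeta^\rL+\zeta^\rG$ with
$\|\zeta^\rL\|_1\le N\rho$ and $\|\zeta^\rG\|\le\sqrt N\rho$. The entries of $h^k$ outside
$I_k$ are at most $\|h^k\|/N$ in absolute value. With \eqref{deep}, this gives
\[
\ell_k(\zeta^\rL,\zeta^\rG)\le\langle h^k,\zeta\rangle+\rho\|h^k\|
\le\ell_k(\pi^k)-20\rho\|h^k\| .
\]
Therefore $\Omega_N\supseteq(\zeta^\rL,\zeta^\rG)+W$, where $W$ is the set of Lemma
\ref{ball} with $\tilde h^k=h^k_{I_k}$. That lemma contradicts \eqref{small}, which
proves \eqref{depth}.

By the duality of the two norms,
$\phi(t)=\max_{\zeta\in\cU}\sum_kt_k(\langle a^k,\xi^k-\zeta\rangle-d\|a^k\|)$. The
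minimax theorem and \eqref{depth} give $\min_t\phi(t)\le0$, which is \eqref{cert}.
\end{proof}

The pair $(\bar\xi,\bar a)$ need not lie on the graph of $\Gamma$. To measure the
defect, call $(\xi,a)$ an \emph{$\varepsilon$-pair} of $\Gamma$ if
\begin{equation}\label{pair}
\langle\Gamma(\zeta)-a,\zeta-\xi\rangle\ge\tfrac12\|\Gamma(\zeta)-a\|^2-\varepsilon
\qquad\text{for all }\zeta\in\R^n .
\end{equation}
Taking $\zeta=\xi$ shows that such a pair satisfies
$\|\Gamma(\xi)-a\|^2\le2\varepsilon$. Part (ii) of the next lemma reduces the defect by
a factor of $16$, and it does not require $\Gamma$ to have a zero.

\begin{lemma}\label{contract}
Let $\Gamma$ satisfy \eqref{coco} in place of $G$, let
$(\bar\xi,\bar a)={\rm Cut}(\Gamma,N,\rho)$, and let $d=21\rho$.

{\rm(i)} If $\Gamma(\zeta^*)=0$ for some $\zeta^*$ with $[\zeta^*]_N\le\rho/2$, then
$(\bar\xi,\bar a)$ is a $2d^2$-pair of $\Gamma$ and $[\bar a]_N^*\le441\rho$.

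{\rm(ii)} If $(0,0)$ is a $544d^2$-pair of $\Gamma$, then $(\bar\xi,\bar a)$ is a
$34d^2$-pair of $\Gamma$ and $[\bar a]_N^*\le240125\rho$.
\end{lemma}

\begin{proof}
Fix $\zeta\in\R^n$ and put $b:=\Gamma(\zeta)$. By convexity of the squared norm and
\eqref{coco},
\[
\tfrac12\|b-\bar a\|^2\le\sum_kt_k\langle b-a^k,\zeta-\xi^k\rangle
=\langle b-\bar a,\zeta-\bar\xi\rangle
+\sum_kt_k\langle a^k,\xi^k\rangle-\langle\bar a,\bar\xi\rangle .
\]
Since $-\langle\bar a,\bar\xi\rangle\le\rho[\bar a]_N^*$, inequality \eqref{cert} shows
that $(\bar\xi,\bar a)$ is a $d\alpha$-pair. It remains to bound $\alpha$ and
$[\bar a]_N^*$. We use $\sum_kt_k\|a^k\|^2\ge\alpha^2$ in both cases.

In case (i), \eqref{coco} gives
$\langle a^k,\xi^k\rangle\ge\frac12\|a^k\|^2+\langle a^k,\zeta^*\rangle$. Substituting in
\eqref{cert} yields
\[
\tfrac{\rho}{2}[\bar a]_N^*+\tfrac12(\alpha-d)^2\le\tfrac12d^2 .
\]
Hence $\alpha\le2d$ and $[\bar a]_N^*\le d^2/\rho=441\rho$.

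In case (ii), \eqref{pair} gives $\langle a^k,\xi^k\rangle\ge\frac12\|a^k\|^2-544d^2$.
Substituting in \eqref{cert} yields
\[
\rho[\bar a]_N^*+\tfrac12(\alpha-d)^2\le\tfrac12(33d)^2 .
\]
Hence $\alpha\le34d$ and $[\bar a]_N^*\le\frac12\cdot693^2\rho\le240125\rho$.
\end{proof}

\begin{lemma}\label{round}
A round of Algorithm \ref{alg2} with parameters $N$ and $\rho$ uses $2N$ sPADMM
steps, and its final point satisfies $[\hat\xi]_N\le4\rho/3$. If $\rho\ge2R_N$, then
the test $[G(\hat\xi)]_N^*\le C_0\rho$ succeeds.
\end{lemma}

\begin{proof}
Put $J:=\log_2N$, $N_j:=2^{-j}N$ and $d_j:=21\cdot4^{-j}\rho$, and let
$(\bar\xi_j,\bar a_j)$ be the output of call $j$. The number of steps is
$\sum_{j=0}^JN_j+1=2N$. By \eqref{scale} and Lemma \ref{cut},
$[\hat\xi]_N\le\sum_j[\bar\xi_j]_{N_j}\le4\rho/3$.

Let $\rho\ge2R_N$. Each shifted map $G(\hat\xi+\cdot)-\hat a$ satisfies \eqref{coco},
and $(\xi,a)$ is an $\varepsilon$-pair of it exactly when $(\hat\xi+\xi,\hat a+a)$ is
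an $\varepsilon$-pair of $G$. We claim that after call $j$ the current
$(\hat\xi,\hat a)$ is a $34d_j^2$-pair of $G$. For $j=0$ this follows from Lemma
\ref{contract}(i) with $\zeta^*=\xi^*$. For $j\ge1$ it follows by induction from Lemma
\ref{contract}(ii), since $34d_{j-1}^2=544d_j^2$.

The same lemma and \eqref{scale} give $[\bar a_0]_N^*\le441\rho$ and
\[
[\bar a_j]_N^*\le2^j[\bar a_j]_{N_j}^*\le240125\cdot2^{-j}\rho\qquad(1\le j\le J).
\]
After the last call, $\|G(\hat\xi)-\hat a\|\le\sqrt{68}\,d_J\le174\rho/N^2$. Since
$[\,\cdot\,]_N^*\le2N\|\cdot\|$, we conclude that
\[
[G(\hat\xi)]_N^*\le(441+240125+348)\rho\le C_0\rho .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
If $G(0)=0$, the first step gives a KKT point by \eqref{res}, and there is nothing
to prove. Otherwise, let $\rho_N$ be the value of $\rho$ at the start of round $N$,
let $\eta_N$ be the value of $\eta$ at its end, and put $\eta_1:=0$. We show that for
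$N=1,2,4,\dots$
\begin{equation}\label{inv}
\rho_{2N}\le8R_{2N},\qquad [G(\eta_N)]_N^*\le2C_0\rho_{2N},\qquad
[\eta_N]_N\le3\rho_{2N}.
\end{equation}
For $N=1$, \eqref{coco} and \eqref{scale} give
$\rho_2=\|G(0)\|\le2\|\xi^*\|\le4R_1\le8R_2$, and the other two bounds are clear. Now
let $N\ge2$ and assume \eqref{inv} for $N/2$.

If the test succeeds in round $N$, then $\rho_{2N}=\rho_N/2\le4R_N\le8R_{2N}$. The
second bound in \eqref{inv} is the test itself, and the third follows from Lemma
\ref{round}.

If the test fails, then $\rho_N<2R_N$ by Lemma \ref{round}, so
$\rho_{2N}=2\rho_N\le4R_N\le8R_{2N}$. Also $\eta_N=\eta_{N/2}$, and \eqref{scale} gives
\[
[G(\eta_N)]_N^*\le2[G(\eta_{N/2})]_{N/2}^*\le4C_0\rho_N=2C_0\rho_{2N},\qquad
[\eta_N]_N\le3\rho_N\le3\rho_{2N}.
\]
This proves \eqref{inv}. As $R_{2N}\le R_N$, it follows that
\begin{equation}\label{end}
[G(\eta_N)]_N^*\le16C_0R_N,\qquad [\eta_N-\xi^*]_N\le25R_N .
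\end{equation}

Round $N$ ends after $4N-3$ steps in total. Given $K\ge1$, let $N\ge1$ be the largest
power of two with $4N-3\le K$. Then $N\le K<8N$ and
$(s^K,\sqrt\lambda\,r^K)=G(\eta_N)$. By \eqref{scale} we have $R_N\le8R_K$, and
\eqref{end} gives
\[
[G(\eta_N)]_K^*\le1024\,C_0R_K,\qquad
\langle G(\eta_N),\eta_N-\xi^*\rangle\le400\,C_0R_N^2\le25600\,C_0R_K^2 .
\]
In view of \eqref{gap}, this proves \eqref{master} with $C=25600\,C_0$. The bounds
\eqref{mainres} and \eqref{mainobj} follow from \eqref{interp} and
$|\langle z^*,r^K\rangle|\le\|z^*\|_q\|r^K\|_{q^*}$.
\end{proof}

\begin{remark}
The choice $p=q=2$ gives \eqref{old}, and $p=q=1$ gives \eqref{new}. The theorem in
\cite{LCB} permits variable proximal terms, but its bounds involve only the initial
ones, which we may take as $\cS$ and $\cT$. Thus Theorem \ref{main} is never weaker
than those bounds by more than an absolute factor. By Theorem \ref{lower}(i), the
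exponent in \eqref{mainres} is optimal for every $p$ and $q$. The rates are
non-ergodic in the same sense as in \cite{LCB,SYZZ}: earlier points are combined only
to form the input of a step, and $(x^K,y^K)$ solves \eqref{step}.
\end{remark}

\begin{remark}
Theorem \ref{main} counts sPADMM steps. The other work does not involve $f$ or $g$,
but it is substantial. It consists of applying $E^\dagger$, projecting onto the sum of
an $\ell_1$ ball and an $\ell_2$ ball, minimizing a convex function of $N$ variables,
and computing centroids. Since $|I_k|\le N^3$ and only the span of the $h^k$ matters
in the Gaussian factor, each centroid is an integral in at most $N^3+N$ variables,
whatever $n$ is. The gap between $1-1/e$ and $2/3$ in \eqref{small} leaves room for
sampled centroids as in \cite{BV}, although we do not analyze that variant. The
constant $C$ is large and has not been optimized, and we make no claim about
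running time.
\end{remark}

\section{Extension to multi-block problems}\label{sec5}

Let $x=(x_1,\dots,x_{n_x})$ and $y=(y_1,\dots,y_{n_y})$, and suppose that
\begin{equation}\label{multi}
f(x)=f_1(x_1)+\tfrac12\langle x,\mathcal Px\rangle-\langle b_f,x\rangle,\qquad
g(y)=g_1(y_1)+\tfrac12\langle y,\mathcal Qy\rangle-\langle b_g,y\rangle ,
\end{equation}
with $f_1,g_1$ closed proper convex and $\mathcal P,\mathcal Q\succeq0$. This is the
multi-block model of \cite{LCB}. Choose $\cS_0,\cT_0\succeq0$ so that the diagonal
blocks of
\[
\mathcal M:=\mathcal P+\lambda A^*A+\cS_0,\qquad
\mathcal N:=\mathcal Q+\lambda B^*B+\cT_0
\]
are positive definite. Let the subscripts ${\rm d}$ and ${\rm u}$ denote the block
diagonal and the strictly upper block triangular parts, and put
\begin{equation}\label{sgs}
\cS:=\cS_0+\mathcal M_{\rm u}\mathcal M_{\rm d}^{-1}\mathcal M_{\rm u}^*,\qquad
\cT:=\cT_0+\mathcal N_{\rm u}\mathcal N_{\rm d}^{-1}\mathcal N_{\rm u}^* .
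\end{equation}

A \emph{symmetric Gauss--Seidel (sGS) step} at $(\bar x,\bar y,\bar z)$ starts from
$\bar x$ and minimizes
$\mathcal L_\lambda(\cdot,\bar y,\bar z)+\frac12\|\cdot-\bar x\|^2_{\cS_0}$ over one block
at a time, in the order $n_x,\dots,2,1,2,\dots,n_x$. With the resulting $x$, it then
treats $\mathcal L_\lambda(x,\cdot,\bar z)+\frac12\|\cdot-\bar y\|^2_{\cT_0}$ in the same
way, starting from $\bar y$.

\begin{corollary}
Suppose that problem \eqref{P} with the data \eqref{multi} has a KKT point. Then
Algorithm \ref{alg2}, run with sGS steps and the operators \eqref{sgs}, satisfies all
the bounds of Theorem \ref{main}.
\end{corollary}

\begin{proof}
The block sGS decomposition theorem \cite[Theorem 1]{LST} states the following. If
$\mathcal M\succeq0$ and $\mathcal M_{\rm d}\succ0$, then
$\mathcal M+\mathcal M_{\rm u}\mathcal M_{\rm d}^{-1}\mathcal M_{\rm u}^*\succ0$. Moreover,
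one backward and forward cycle from $\bar x$ on a function
$f_1(x_1)+\frac12\langle x,\mathcal Mx\rangle-\langle b,x\rangle$ returns the minimizer of
that function plus
$\frac12\|x-\bar x\|^2_{\mathcal M_{\rm u}\mathcal M_{\rm d}^{-1}\mathcal M_{\rm u}^*}$.
Applied to both groups of variables, this shows that an sGS step is the step
\eqref{step} with the operators \eqref{sgs}. It also shows that Assumption \ref{ass}
holds with $\Sigma_f=\mathcal P$ and $\Sigma_g=\mathcal Q$.
\end{proof}

The multi-block theorem of \cite{LCB} needs lower bounds on $\Sigma_f$ and $\Sigma_g$
to offset the growth of the sGS operators with the penalty. As in \cite{SYZZ}, a fixed
penalty makes such conditions unnecessary.

\section{Applications to sparse optimization}\label{sec6}

Often the primal solution is sparse while the multiplier is not. The penalty
parameter can balance two different norms.

\begin{corollary}\label{mixed}
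Let Assumption \ref{ass} hold with $\cS=0$ and $\cT=0$, and take
$L(x,y)=\sqrt\lambda By$ and $z^0=0$. Let $p,q\in[1,2]$ and $P,Q>0$ satisfy
$\|B(y^0-y^*)\|_p\le P$ and $\|z^*\|_q\le Q$. Given $K$, choose
$\lambda:=K^{1/p-1/q}Q/P$. Then
\[
\|Ax^K+By^K-c\|_{q^*}\le\frac{2CP}{K^{1/p+1/q}},\qquad
|f(x^K)+g(y^K)-F^*|\le\frac{6CPQ}{K^{1/p+1/q}} .
\]
\end{corollary}

\begin{proof}
Apply \eqref{interp} separately to the primal and dual parts of $\xi^*$. This gives
\[
R_K\le\frac{\sqrt\lambda\,P}{K^{1/p}}+\frac{Q}{\sqrt\lambda\,K^{1/q}}
=\frac{2\sqrt\lambda\,P}{K^{1/p}},\qquad R_K^2\le\frac{4PQ}{K^{1/p+1/q}} .
\]
By \eqref{master} and \eqref{interp}, $\sqrt\lambda\|r^K\|_{q^*}\le CR_K/K^{1/q}$ and
$|F(x^K,y^K)-F^*|\le CR_K^2+Q\|r^K\|_{q^*}$. Both claims follow.
\end{proof}

Consider \eqref{split}, which includes the Lasso and basis pursuit, and suppose that
$y^*$ and $z^*$ are nonzero. For every $\lambda$, the objective bound in \eqref{old} is
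at least of order $\|y^*\|\|z^*\|/K$. If $y^*$ has $\kappa$ nonzero entries, then
$\|y^*\|_1\le\sqrt\kappa\|y^*\|$, and Corollary \ref{mixed} with $p=1$ and $q=2$ gives
\[
|f(x^K)+g(y^K)-F^*|\le6C\sqrt{\frac{\kappa}{K}}\cdot\frac{\|y^*\|\|z^*\|}{K}.
\]
If $z^*$ also has at most $\kappa$ nonzero entries, the choice $p=q=1$ replaces
$\sqrt{\kappa/K}$ by $\kappa/K$. The supports need not be known, and no restricted
isometry or nondegeneracy condition is used.

When $f$ and $g$ are indicator functions of closed convex sets with a common point
$y^*$, one can take $z^*=0$, and no tuning is needed. For every $\lambda$, Theorem
\ref{main} gives a point $x^K$ in the first set and a point $y^K$ in the second with
$\|x^K-y^K\|_\infty\le C\|y^*\|_1/K^2$, after $K$ projections onto each set.

\section{Conclusion}\label{sec7}

Under the hypotheses that give AsPADMM its $O(1/K)$ rate, the sPADMM subproblems
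support the dimension-free non-ergodic rates $K^{-1/p-1/q}$ for all $p,q\in[1,2]$,
including $O(1/K^2)$. One algorithm attains all of them, for two-block and for sGS
multi-block problems, and no deterministic method has better exponents for the
constraint violation. Any such improvement must give up orthogonal equivariance. We
do not know whether these rates can be reached with an extrapolation as cheap as a
momentum step.

\appendix
\section{Proof of Theorem \ref{lower}}\label{app}

We use the classical chain construction with a resisting oracle \cite{NY}. For
orthonormal vectors $e^1,\dots,e^{2K+1}\in\R^m$, let $f$ and $g$ be the indicator
functions of
\begin{align*}
X&:=\{x:\ \langle e^1,x\rangle=1,\ \langle e^{2i}-e^{2i+1},x\rangle=0,\ i=1,\dots,K\},\\
Y&:=\{y:\ \langle e^{2i-1}-e^{2i},y\rangle=0,\ i=1,\dots,K\}.
\end{align*}
Then $y^*:=\sum_{i=1}^{2K+1}e^i$ lies in $X\cap Y$, so $(y^*,y^*,0)$ is a KKT point.

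The proximal mappings are the projections onto $X$ and $Y$. Within each set the
normals of the equations are mutually orthogonal, so a projection subtracts one
independent correction for each violated equation. If $v\perp e^i$ for all $i\ge k$,
then $v$ satisfies every equation that involves some $e^i$ with $i>k$. Both
projections of $v$ are then determined by $e^1,\dots,e^k$.

We choose the vectors while the method runs. When it submits its $k$th point $v^k$,
choose a unit vector $e^k$ orthogonal to $v^1,\dots,v^k$ and $e^1,\dots,e^{k-1}$, and
answer as just described. When it outputs $(x,y)$, choose a unit vector $e^{2K+1}$
orthogonal to $x$, to the $2K$ queries and to $e^1,\dots,e^{2K}$. This is possible
because $m=4K+2$, and all answers are correct for the final instance.

Suppose that $F(x,y)<\infty$, that is, $x\in X$ and $y\in Y$. The defining equations
and $\langle e^{2K+1},x\rangle=0$ give
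$\sum_{i=1}^{2K}(-1)^{i-1}\langle e^i,x-y\rangle=1$. Hence
\begin{equation}\label{euclid}
\|x-y\|\ge\frac{1}{\sqrt{2K}},\qquad \|y^*\|=\sqrt{2K+1}.
\end{equation}
By H\"older's inequality in $\R^m$,
\[
\|x-y\|_{q^*}\ge m^{1/2-1/q}\|x-y\|\ge m^{-1/q},\qquad
\|y^*\|_p\le m^{1/p-1/2}\|y^*\|\le m^{1/p}.
\]
This proves (i).

For (ii), choose an orthogonal $U$ that maps $y^*$ to the first coordinate axis and
$x-y$ into the plane of the first two coordinates. On the instance
$(f\circ U^*,g\circ U^*)$ an equivariant method outputs $(Ux,Uy)$, with the same
objective value as before. If that value is finite, \eqref{euclid} gives
\[
\|Ux-Uy\|_\infty\ge\frac{1}{2\sqrt K}\ge\frac{\sqrt{2K+1}}{4K}=\frac{\|Uy^*\|_1}{4K}.
\]
This proves (ii). \qed

\end{document}
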